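\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,enumitem}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\Id}{\mathbf{Id}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Stability Limits of Gradient-Step Networks\\ with Convex-Ridge Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex-ridge regularizers come with stability guarantees for the exact minimizer, but computations stop after finitely many steps.
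We determine what remains of these guarantees after $t$ steps of gradient descent with a constant stepsize $\alpha<2/(1+L)$.
Our results concern the worst case over regularizers with an $L$-Lipschitz gradient, in any dimension $d\geq2$.
The $t$-step denoiser is averaged for all $t$ and all such regularizers if and only if $\alpha\leq(1+2L)/(1+L)^2$.
This settles a question of Goujon \emph{et al.}
We also find the optimal averagedness constant for each $t$ and the step at which nonexpansiveness is lost.
For a forward matrix $\vec H$ of unit norm, zero initialization, and fixed $\alpha$ and $L$, the worst-case Lipschitz constant of the $t$th iterate in the measurement domain has order $\min(\sqrt t,\cond\vec H)$, although that of the minimizer is at most one.
The running mean of the iterates restores the constant one for every $t$ and $\vec H$.
\end{abstract}

\section{Introduction}
Many imaging systems observe an object $\vec x\in\R^d$ through a matrix $\vec H\in\R^{m\times d}$ and record noisy data $\vec y\in\R^m$.
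The variational estimate of the object is
\begin{equation}\label{eq:var}
\vec x^*(\vec y)\in\argmin_{\vec x\in\R^d}\tfrac12\|\vec H\vec x-\vec y\|^2+R(\vec x).
\end{equation}
We absorb the regularization strength into $R$ and scale the problem so that $\|\vec H\|=1$.

\subsection{Convex-Ridge Regularizers}
Building on the fields of experts \cite{RB09}, Goujon \emph{et al.}\ \cite{GNBDU23} learn regularizers of the form
\begin{equation}\label{eq:ridge}
R(\vec x)=\sum_{i}\psi_i(\vec w_i^T\vec x),
\end{equation}
whose activation functions $\sigma_i=\psi_i'$ are increasing linear splines.
This model has become a standard baseline in learned regularization \cite{H25}.
Much of its appeal lies in the estimate
\begin{equation}\label{eq:stab}
\|\vec H\vec x^*(\vec y')-\vec H\vec x^*(\vec y)\|\leq\|\vec y'-\vec y\|
\end{equation}
of \cite[Proposition III.2]{GNBDU23}.
For $\vec H=\vec I$, the map $\vec x^*$ is moreover averaged, which is the property behind the usual convergence proof for plug-and-play (PnP) methods \cite{VBW13,NC22}.

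\subsection{Reliability after Finitely Many Steps}
Both guarantees concern the exact minimizer.
Gradient descent on \eqref{eq:var} returns instead an iterate of
\begin{equation}\label{eq:gd}
\vec x_{k+1}=\vec x_k-\alpha\bigl(\vec H^T(\vec H\vec x_k-\vec y)+\nabla R(\vec x_k)\bigr).
\end{equation}
If $\nabla R$ is $L$-Lipschitz and a minimizer exists, this iteration converges for $0<\alpha<2/(1+L)$.
The network trained in \cite{GNBDU23} is the \emph{$t$-step denoiser} $\D_t\colon\vec y\mapsto\vec x_t$, which corresponds to $\vec H=\vec I$ and $\vec x_0=\vec y$.
Since $\vec y$ enters every layer, the composition rule for averaged maps does not apply to it.

By \cite[Proposition V.1]{GNBDU23}, $\D_t$ is averaged for $\alpha\leq2/(2+L)$.
The remaining convergent stepsizes are left there as an open question for $1<t<\infty$.
Related constructions of averaged or contractive denoisers also rest on sufficient conditions \cite{NC22,SN26,SMC26}, and we know of no later work that improves this range.

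We answer the question and then study whether the iterates inherit \eqref{eq:stab}.
The following results hold for $d\geq2$ and $0<\alpha<2/(1+L)$.
Worst cases are taken over regularizers with $\Lip(\nabla R)\leq L$, which may depend on $t$.
\begin{itemize}
\item {\bf Critical Stepsize:} All $t$-step denoisers are averaged if and only if
\begin{equation}\label{eq:crit}
\alpha\leq\alpha^*:=\frac{1+2L}{(1+L)^2}.
\end{equation}
This value lies strictly between $2/(2+L)$ and $2/(1+L)$.
Above it, two neurons suffice for a counterexample.
\item {\bf Exact Constants at Each Depth:} We compute the optimal averagedness constant of $\D_t$ and the depth at which nonexpansiveness fails.
Past this depth, PnP can cycle.
The worst Lipschitz constant over all depths diverges as $\alpha\to2/(1+L)$, and we give its exact asymptotics.
\item {\bf Loss of Stability for Inverse Problems:} For $\vec x_0=\vec 0$ and fixed $\alpha$ and $L$, the worst-case constant in \eqref{eq:stab} for the iterate $\vec x_t$ has order $\min(\sqrt t,\cond\vec H)$.
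It is at most one for all $t$ if and only if $\vec H^T\vec H=\vec I$ and $\alpha\leq\alpha^*$.
\item {\bf A Remedy:} If $\vec x_0$ does not depend on $\vec y$, then the running mean of the iterates satisfies \eqref{eq:stab} for every $t$ and $\vec H$, also under a positivity constraint.
\end{itemize}

\section{Worst Case of a Gradient-Step Network}
In this section, we reduce the worst case over regularizers to a problem about finite sequences of vectors.

\subsection{General Setting}
Unless stated otherwise, $d\geq2$, $L>0$, $\|\vec H\|=1$, and $0<\alpha<2/(1+L)$.
Let $\mathcal C_L$ be the set of convex functions on $\R^d$ with an $L$-Lipschitz gradient.
Let $\mathcal R_L\subset\mathcal C_L$ contain the finite sums \eqref{eq:ridge} whose activations are nondecreasing linear splines that have finitely many knots and vanish somewhere.
We use the abbreviations
\begin{equation}\label{eq:abc}
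\begin{aligned}
a&=1-\alpha, & b&=\alpha(1+L)-1,\\
r&=\alpha L/2, & c&=r-a.
\end{aligned}
\end{equation}
They satisfy $|a|<1$, $|b|<1$, $0<r<1$, and $r+c=b$.

Given $\beta\in(0,1]$, a map $\D$ is \emph{$\beta$-averaged} if $\D=(1-\beta)\Id+\beta\boldsymbol N$ for a nonexpansive $\boldsymbol N$.
It is \emph{averaged} if this holds for some $\beta<1$, while $\beta=1$ means that it is nonexpansive.
With $\vec e=\vec y'-\vec y$ and $\vec u=\vec e-(\D(\vec y')-\D(\vec y))$, the definition reads $\|\vec e-\vec u/\beta\|\leq\|\vec e\|$, that is,
\begin{equation}\label{eq:avg}
\|\vec u\|^2\leq2\beta\ip{\vec e}{\vec u}.
\end{equation}

We run \eqref{eq:gd} in two modes: \emph{denoising}, where $\vec H=\vec I$ and $\vec x_0=\vec y$, and \emph{reconstruction}, where $\vec x_0=\vec 0$.
A sequence $(\vec z_k)_{k=0}^t$ is \emph{admissible for $\vec e$} if it starts at $\vec z_0=\vec e$ (denoising) or $\vec z_0=\vec 0$ (reconstruction), and if there are vectors $\vec g_k$ such that
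\begin{align}
\vec z_{k+1}&=\vec z_k+\alpha\bigl(\vec H^T(\vec e-\vec H\vec z_k)-\vec g_k\bigr),\label{eq:adm}\\
\|\vec g_k\|^2&\leq L\ip{\vec g_k}{\vec z_k}.\label{eq:coco}
\end{align}
Condition \eqref{eq:coco} places $\vec g_k$ in the ball with center $L\vec z_k/2$ and radius $L\|\vec z_k\|/2$.

For $R\in\mathcal C_L$, the Baillon--Haddad theorem \cite[Corollary 18.17]{BC17} states that $\vec z=\vec x'-\vec x$ and $\vec g=\nabla R(\vec x')-\nabla R(\vec x)$ satisfy \eqref{eq:coco}.
Hence, $\vec z_k=\vec x_k(\vec y+\vec e)-\vec x_k(\vec y)$ is always admissible.

\subsection{Realization by Convex Ridges}
Admissibility ignores that all layers share one regularizer, and that this regularizer is a sum of ridges.
Proposition~\ref{pr:real} shows that nothing is lost.

\begin{proposition}\label{pr:real}
In either mode, let $(\vec z_k)_{k=0}^t$ be admissible for $\vec e$ and let $\epsilon>0$.
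Then, there exist $R\in\mathcal R_L$, $\vec y$, and $\delta>0$ with
\begin{equation}
\bigl\|\delta^{-1}\bigl(\vec x_t(\vec y+\delta\vec e)-\vec x_t(\vec y)\bigr)-\vec z_t\bigr\|\leq\epsilon .
\end{equation}
\end{proposition}
\begin{proof}
For $k<t$, set $\vec w_k=\vec g_k/\sqrt{\ip{\vec g_k}{\vec z_k}}$, or $\vec w_k=\vec 0$ if $\vec g_k=\vec 0$.
Then, $\|\vec w_k\|^2\leq L$ and $\vec g_k=\vec B_k\vec z_k$ with $\vec B_k=\vec w_k\vec w_k^T$.
Through \eqref{eq:adm}, $\vec z_t$ depends continuously on the $\vec B_k$.
Thus, it suffices to find $R\in\mathcal R_L$ and $\vec y$ such that $\nabla R$ is affine near each $\vec x_k(\vec y)$, with a Jacobian arbitrarily close to $\vec B_k$.

First, we choose a trajectory with distinct points.
Let $\vec v$ be a unit vector with $\vec H^T\vec H\vec v=\vec v$, and set $\vec y=\vec H\vec v$.
Fix a small $\eta\in(0,L/2)$ with $\alpha(1+\eta)\neq1$.
The iterates $\vec p_k$ for the regularizer $\eta\|\cdot\|^2/2$ satisfy
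\[
\vec p_k-\frac{\vec v}{1+\eta}=\bigl(1-\alpha(1+\eta)\bigr)^k\Bigl(\vec p_0-\frac{\vec v}{1+\eta}\Bigr).
\]
They are pairwise distinct because $\vec p_0\in\{\vec 0,\vec v\}$.

Next, we split each ridge into $N\geq tdL/\eta$ weak ones.
For $k<t$, choose a set $W_k$ of $N$ vectors within distance $O(\eta)$ of $\vec w_k$ and with squared norms at most $L-2\eta$.
For a generic choice, any $d$ vectors of $W_k$ are linearly independent, and $\vec w^T(\vec p_j-\vec p_k)\neq0$ whenever $\vec w\in W_k$ and $j\neq k$.
Set
\[
\vec f_k=\frac1N\sum_{j\neq k}\sum_{\vec w\in W_j}\sign\bigl(\vec w^T(\vec p_k-\vec p_j)\bigr)\vec w .
\]
For $\tau>0$, let $\tilde{\vec p}_k$ be the iterates of \eqref{eq:gd} with $\eta\tilde{\vec p}_k+\tau\vec f_k$ in place of the gradient of $R$.
Then, $\tilde{\vec p}_k=\vec p_k+O(\tau)$.
We define $R$ through
\[
\nabla R(\vec x)=\eta\vec x+\frac1N\sum_{j<t}\sum_{\vec w\in W_j}\clip_\tau\bigl(\vec w^T(\vec x-\tilde{\vec p}_j)\bigr)\vec w,
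\]
where $\clip_\tau$ is the projection onto $[-\tau,\tau]$.
For small $\tau$, the neurons with $j\neq k$ are saturated near $\tilde{\vec p}_k$.
There,
\[
\nabla R(\vec x)=\eta\vec x+\tau\vec f_k+\frac1N\sum_{\vec w\in W_k}\vec w\vec w^T(\vec x-\tilde{\vec p}_k).
\]
By induction, $\vec x_k(\vec y)=\tilde{\vec p}_k$, and the Jacobian at this point is $\vec B_k+O(\eta)$.

It remains to bound $\Lip(\nabla R)$.
If $d$ neurons of $W_j$ are unsaturated at $\vec x$, then $\|\vec x-\tilde{\vec p}_j\|=O(\tau)$ by linear independence.
For small $\tau$, each $\vec x$ has this property for at most one $j$.
Hence, every Jacobian of the continuous and piecewise-affine map $\nabla R$ has norm at most $\eta+(L-2\eta)+tdL/N\leq L$.
\end{proof}

As a result, a Lipschitz or averagedness inequality for step $t$ holds on $\mathcal C_L$ if and only if it holds on $\mathcal R_L$, and if and only if it holds for all admissible sequences.

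\section{Averagedness of the $t$-Step Denoiser}
This section concerns the denoising mode.
With $\vec u_k=\vec e-\vec z_k$, we have $\vec u_0=\vec 0$ and $\alpha\vec g_k=\vec u_{k+1}-a\vec u_k$.
Condition \eqref{eq:coco} reads $2\ip{\alpha\vec g_k}{\vec e}\geq\|\alpha\vec g_k+r\vec u_k\|^2/r-r\|\vec u_k\|^2$.
Admissibility is therefore equivalent to
\begin{equation}\label{eq:key}
2\ip{\vec e}{\vec u_{k+1}}\geq2a\ip{\vec e}{\vec u_k}+\frac{\|\vec u_{k+1}+c\vec u_k\|^2}{r}-r\|\vec u_k\|^2 .
\end{equation}

\subsection{Optimal Averagedness Constant}
Define $\rho_1=r$ and $\rho_{t+1}=f(\rho_t)$, where
\begin{equation}\label{eq:f}
f(\rho)=\begin{cases}r+\dfrac{c^2\rho}{a-r\rho},&r\rho<a,\\[1ex] +\infty,&\text{otherwise.}\end{cases}
\end{equation}
Since $f$ is nondecreasing and $f\geq r$, the sequence $(\rho_t)$ is nondecreasing.

\begin{theorem}\label{th:rho}
For $t\geq1$ and $\beta\in(0,1]$, the following are equivalent:
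\begin{enumerate}[label=(\roman*)]
\item $\D_t$ is $\beta$-averaged for every $R\in\mathcal C_L$;
\item $\D_t$ is $\beta$-averaged for every $R\in\mathcal R_L$;
\item $\rho_t\leq\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, (i) implies (ii).

Assume (iii).
For $k=0$, \eqref{eq:key} gives $\|\vec u_1\|^2\leq2r\ip{\vec e}{\vec u_1}$.
Suppose that $\|\vec u_k\|^2\leq2\rho\ip{\vec e}{\vec u_k}$ with $0<r\rho<a$, and set $\phi=a/\rho-r>0$.
By \eqref{eq:key} and the Cauchy--Schwarz inequality,
\begin{align}
2\ip{\vec e}{\vec u_{k+1}}&\geq\phi\|\vec u_k\|^2+\|\vec u_{k+1}+c\vec u_k\|^2/r\notag\\
&\geq\frac{\|\vec u_{k+1}\|^2}{r+c^2/\phi}=\frac{\|\vec u_{k+1}\|^2}{f(\rho)}.\label{eq:step}
\end{align}
Induction yields \eqref{eq:avg} for $\vec u_t$ with the constant $\rho_t$, hence (i).

Now, assume (ii).
By Proposition~\ref{pr:real}, \eqref{eq:avg} holds for the endpoint of every admissible sequence.
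Let $\vec e,\vec e^\perp$ be orthonormal.
Given $\epsilon\geq0$ and real numbers $q_1,\dots,q_t$, set $q_0=P_0=0$ and
\begin{equation}\label{eq:P}
P_{k+1}=aP_k+(q_{k+1}+cq_k)^2/r-rq_k^2+\epsilon .
\end{equation}
For $\vec u_k=\tau q_k\vec e^\perp+\frac12\tau^2P_k\vec e$, the left-hand side of \eqref{eq:key} exceeds the right-hand side by $\epsilon\tau^2+O(\tau^4)$.
This sequence is thus admissible if $\epsilon>0$ and $\tau>0$ is small, so that $q_t^2\leq\beta P_t$.
By continuity, the same holds for $\epsilon=0$, which we assume from now on.
Prepending zeros to $(q_k)$ shows that
\begin{equation}\label{eq:nec}
q_k^2\leq\beta P_k,\qquad k=1,\dots,t.
\end{equation}

We claim that, for each $k\leq t$, $\rho_k$ is finite and some sequence has $q_k=1$ and $P_k=1/\rho_k$.
This is clear for $k=1$.
Given such a sequence for $k<t$, multiply it by $q\in\R$ and append $q_{k+1}=1$.
With $\phi=a/\rho_k-r$, we get
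\[
P_{k+1}=\phi q^2+(1+cq)^2/r .
\]
If $c\neq0$, then the choice $q=-1/c$ and \eqref{eq:nec} force $\phi>0$.
If $c=0$, then $\rho_k=r=a$ and $\phi=1-r>0$.
In both cases, $\rho_{k+1}$ is finite, and the minimum of $P_{k+1}$ over $q$ is $1/(r+c^2/\phi)=1/\rho_{k+1}$.
This proves the claim, and \eqref{eq:nec} gives $\rho_t\leq\beta$.
\end{proof}

\subsection{Critical Stepsize and Critical Depth}
The recursion for $\rho_t$ can be solved.
Its behavior depends on the sign of
\begin{equation}\label{eq:sign}
b^2-a=\alpha(1+L)^2(\alpha-\alpha^*).
\end{equation}
Note that $\alpha^*<1$.
For $\alpha^*<\alpha<1$, we define
\begin{equation}
\begin{gathered}
\nu=(1+L)\sqrt{\frac{\alpha-\alpha^*}{1-\alpha}},\quad
\omega=\arctan\frac{\alpha\nu}{1-b},\\
t^*=\frac{\pi-\arctan\nu}{\omega}>1 .
\end{gathered}
\end{equation}

\begin{theorem}\label{th:crit}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
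\item If $\alpha\leq\alpha^*$, then $\D_t$ is $\sqrt{1-\alpha}$-averaged for every $t$ and every $R\in\mathcal C_L$.
\item If $\alpha^*<\alpha<1$, then $\D_t$ is nonexpansive for every $R\in\mathcal R_L$ if and only if $t\leq t^*$.
In that case,
\begin{equation}\label{eq:cot}
\frac1{\rho_t}=1+\frac{1+\nu\cot(t\omega)}{L},
\end{equation}
so that $\D_t$ is averaged for $t<t^*$.
\item If $\alpha\geq1$, then $\D_t$ is nonexpansive for every $R\in\mathcal R_L$ if and only if $t=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Theorem~\ref{th:rho} in each case.
In (i), \eqref{eq:sign} gives $r+c=b\leq\sqrt a$, while $r-c=a<\sqrt a$.
Hence, $r<\sqrt a$ and $|c|\leq\sqrt a-r$, which imply that
\begin{equation}\label{eq:inv}
f(\sqrt a)=r+c^2/(\sqrt a-r)\leq\sqrt a .
\end{equation}
Thus, $\rho_t\leq\sqrt a$ for all $t$.
In (iii), $a\leq0$, so that $\rho_1<1$ and $\rho_2=+\infty$.

For (ii), set $\kappa_t=L/\rho_t-1-L$.
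Then, $\rho_t\leq1$ if and only if $\kappa_t\geq-1$, and $\kappa_1=(1-b)/\alpha=\nu\cot\omega$.
Let $\phi=a/\rho_t-r$.
From $r^2-c^2=ab$ and $\nu^2=L^2/a-(1+L)^2$, we obtain
\begin{align}
r\phi+c^2&=\frac{a\alpha}{2}(\kappa_t+\kappa_1),\notag\\
\frac{L\phi}{r\phi+c^2}-1-L&=\frac{\kappa_t\kappa_1-\nu^2}{\kappa_t+\kappa_1},\label{eq:add}
\end{align}
where the second identity requires $\kappa_t+\kappa_1\neq0$.
Recall that $1/\rho_{t+1}$ equals $\phi/(r\phi+c^2)$ if $\phi>0$, and zero otherwise.
Therefore, $\rho_{t+1}\leq1$ if and only if $\kappa_t+\kappa_1>0$ and \eqref{eq:add} is at least $-1$.
In that case, \eqref{eq:add} equals $\kappa_{t+1}$.

Suppose that $t\leq t^*$ and $\kappa_t=\nu\cot(t\omega)$.
Then, $\kappa_t+\kappa_1$ has the sign of $\sin((t+1)\omega)$, and \eqref{eq:add} equals $\nu\cot((t+1)\omega)$ by the addition formula.
As $(t+1)\omega<3\pi/2$, the two conditions amount to $(t+1)\omega\leq\pi-\arctan\nu$.
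Induction and the monotonicity of $(\rho_t)$ conclude the proof.
\end{proof}

For $L=1$, the range $\alpha\leq2/3$ of \cite{GNBDU23} thus extends to $\alpha\leq3/4$ and no further.
At $\alpha=4/5$, we find $\rho_1=2/5$, $\rho_2=4/5$, and $\rho_3=+\infty$.

\subsection{Beyond the Critical Stepsize}
The networks of Proposition~\ref{pr:real} are wide.
Moreover, the training in \cite{GNBDU23} replaces $\Lip(\nabla R)$ by the computable upper bound
\begin{equation}\label{eq:cert}
\Bigl\|\sum_i\|\sigma_i'\|_\infty\vec w_i\vec w_i^T\Bigr\| .
\end{equation}
Neither a small width nor this more cautious constant moves the critical stepsize.

\begin{proposition}\label{pr:two}
For every $\alpha>\alpha^*$, there is a regularizer $R\in\mathcal R_L$ on $\R^2$ with two ridges such that \eqref{eq:cert} is at most $L$ and $\Lip(\D_t)>1$ for all sufficiently large even $t$.
\end{proposition}
\begin{proof}
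Set $\ell=L-2\eta$ and $\tilde b=\alpha(1+\ell)-1$, with $\eta>0$ so small that $\ell>0$ and $\tilde b^2>a$.
Let
\[
R(\xi_1,\xi_2)=\frac\ell2\xi_2^2+\frac\eta2\mathrm{ReLU}(\xi_1+\xi_2-2)^2 .
\]
Then, \eqref{eq:cert} is at most $\ell+2\eta=L$.
For $\vec y=(1,1)$, the iterates are $(1,(1+\ell(-\tilde b)^k)/(1+\ell))$, and their second entry has modulus less than one for $k\geq1$.
For $\vec y'=(1+\delta,1)$ and small $\delta>0$, the ReLU is therefore active only in the first of the $t$ steps.
It follows that
\begin{equation}\label{eq:two}
\frac{\D_t(\vec y')-\D_t(\vec y)}{\delta}=\bigl(1-\alpha\eta a^{t-1},\,-\alpha\eta(-\tilde b)^{t-1}\bigr).
\end{equation}
The squared norm of this vector is at least $1-2\alpha\eta a^{t-1}+\alpha^2\eta^2\tilde b^{2t-2}$.
Since $\tilde b^2>a$, it exceeds one for large even $t$.
\end{proof}

Formula \eqref{eq:two} explains the threshold.
One nonlinear step shortens a perturbation and also deflects it.
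The shortening fades like $a^t$, whereas the deflection contributes a multiple of $\tilde b^{2t}$ to the squared norm.

\begin{remark}
The example has a convolutional version with zero-mean filters.
On periodic images with even side lengths, take the channels $(x[\vec k]-x[\vec k-(0,1)])/2$ and $(x[\vec k]-x[\vec k-(1,1)])/2$ with the activations $\xi\mapsto\ell\xi$ and $\xi\mapsto2\eta\,\mathrm{ReLU}(\xi-2)$.
The images $\xi_1(-1)^{k_1}+\xi_2(-1)^{k_2}$ form an invariant plane, on which \eqref{eq:two} holds with $\alpha\eta$ replaced by $\alpha\eta/2$.
\end{remark}

The loss of nonexpansiveness can break PnP forward-backward splitting, even if its other standard hypotheses (a stepsize in the usual range and a fixed point) hold.

\begin{corollary}\label{co:pnp}
If $\rho_t>1$, then there exist $R\in\mathcal R_L$, an invertible matrix $\vec A$ with $\|\vec A\|^2<2$, and data $\vec y$ such that $\vec x\mapsto\D_t(\vec x-\vec A^T(\vec A\vec x-\vec y))$ has both a fixed point and an orbit of period two.
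\end{corollary}
\begin{proof}
Theorem~\ref{th:rho} provides $R\in\mathcal R_L$ and points $\vec x=\D_t(\vec p)$ and $\vec x'=\D_t(\vec p')$ with $\theta=\|\vec p-\vec p'\|/\|\vec x-\vec x'\|<1$.
Clipping the activations at a large level keeps $R$ in $\mathcal R_L$, preserves these two values, and makes $\D_t-\Id$ bounded.
Choose a symmetric orthogonal $\vec S$ with $\theta\vec S(\vec x-\vec x')=\vec p'-\vec p$.
Set $\vec A=(\vec I-\theta\vec S)^{1/2}$ and $\vec y=\vec A^{-1}(\vec p'-\theta\vec S\vec x)$.
The iteration map is then $\D_t(\vec p'+\theta\vec S(\cdot-\vec x))$, which exchanges $\vec x$ and $\vec x'$.
It maps a large ball into itself and has a fixed point by Brouwer's theorem.
\end{proof}

To measure the expansion, let $\Lambda$ be the supremum of $\Lip(\D_t)$ over $t\geq1$ and $R\in\mathcal R_L$.

\begin{proposition}\label{pr:size}
Fix $L$.
As $\alpha\uparrow2/(1+L)$,
\begin{equation}\label{eq:blow}
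\Lambda\sim\frac{1}{1+L}\sqrt{\frac{L}{2\,(2-\alpha(1+L))}} .
\end{equation}
For $\alpha^*<\alpha<1$ and $N=\lfloor t^*\rfloor$, we also have $\Lambda\leq(1+b^N)/(1-b^N)$.
\end{proposition}
\begin{proof}
Let $\alpha>\alpha^*$, so that $c>0$ and $|a|<b$.
Let $\|\vec e\|=1$ and $\mu=1/(1+L)$, so that $\alpha=\mu(1+b)$.
Admissibility means that
\begin{equation}\label{eq:ball}
\vec z_{k+1}=\alpha\vec e-c\vec z_k+\vec n_k,\qquad\|\vec n_k\|\leq r\|\vec z_k\| .
\end{equation}
Since $c/b+r/b=1$, the convexity of $\|\cdot\|^2$ gives
\begin{align*}
\|\vec z_{k+1}-\mu\vec e\|^2&\leq\frac bc\|b\mu\vec e-c\vec z_k\|^2+br\|\vec z_k\|^2\\
&=b^2\bigl(\|\vec z_k-\mu\vec e\|^2+\mu^2r/c\bigr).
\end{align*}
Hence, $\Lambda\leq\max\bigl(1,\mu+\mu\sqrt{r/(c(1-b^2))}\bigr)$.

For a lower bound, identify a plane with $\mathbb C$ such that $\vec e=1$.
Any $\zeta=\xi+\mathrm i\chi$ satisfies
\begin{multline*}
|\bar\zeta-\alpha+c\zeta|^2-r^2|\zeta|^2\\
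=(1+b)(1-a)(\xi-\mu)(\xi-1)+(1-b)(1+a)\chi^2 .
\end{multline*}
This vanishes for
\[
\xi=\frac{1+\mu}2,\qquad\chi^2=\frac{(1-\mu)^2(1+b)(1-a)}{4(1-b)(1+a)} .
\]
Then, $\bar\zeta=\alpha+\lambda\zeta$ for some $\lambda\in\mathbb C$ with $|\lambda+c|=r$.
Starting from $1$, apply $z\mapsto\alpha+\lambda z$ and $z\mapsto\alpha+\bar\lambda z$ in turn.
This sequence obeys \eqref{eq:ball}, and its even terms tend to $\zeta$ because $|\lambda|\leq b<1$.
Thus, $\Lambda\geq|\chi|$.
As $\alpha\uparrow2\mu$, we have $b\to1$, $a\to1-2\mu$, $r\to1-\mu$, and $c\to\mu$.
Both bounds are then equivalent to $\sqrt{\mu(1-\mu)/(2(1-b))}$, which is \eqref{eq:blow}.

For the last claim, only $t>N$ needs attention.
Write $\vec g_k=\vec B_k\vec z_k$ with $0\preceq\vec B_k\preceq L\vec I$, as in Proposition~\ref{pr:real}.
Rerun the last $N$ steps with the same matrices, but start from $\vec e$.
The new sequence is admissible, so its endpoint has norm at most one.
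As $\|a\vec I-\alpha\vec B_k\|\leq b$, this endpoint is within $b^N(\Lambda+1)$ of $\vec z_t$.
Therefore, $\Lambda\leq1+b^N(\Lambda+1)$.
\end{proof}

As $\alpha\downarrow\alpha^*$, the depth $t^*$ has order $(\alpha-\alpha^*)^{-1/2}$, and $\Lambda-1$ is exponentially small in $t^*$.
The threshold would thus be hard to locate by numerical estimates of $\Lip(\D_t)$.

\section{Stability of the $t$-Step Reconstruction}
We now turn to a general $\vec H$ and to the estimate \eqref{eq:stab}.
Both results of this section use the quadratic form
\begin{equation}
F(\vec v,\vec g)=2\alpha\|\vec v\|^2+\frac{2\alpha}{L}\|\vec g\|^2-\alpha^2\|\vec H^T\vec v-\vec g\|^2 .
\end{equation}
Since $\|\vec H^T\vec v-\vec g\|^2\leq(1+L)(\|\vec v\|^2+\|\vec g\|^2/L)$, we have
\begin{equation}\label{eq:Fpos}
F(\vec v,\vec g)\geq\alpha(1-b)\|\vec v\|^2\geq0 .
\end{equation}
In particular, $F$ is convex.
If $\vec z$ and $\vec g$ satisfy \eqref{eq:coco} and $\vec v=\vec e-\vec H\vec z$, then expanding the square yields
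\begin{equation}\label{eq:energy}
\|\vec z+\alpha(\vec H^T\vec v-\vec g)\|^2\leq\|\vec z\|^2+2\alpha\ip{\vec v}{\vec e}-F(\vec v,\vec g).
\end{equation}

\subsection{The Last Iterate}
In the reconstruction mode, set
\begin{equation}
K_t=\sup_{R\in\mathcal R_L}\Lip\bigl(\vec y\mapsto\vec H\vec x_t(\vec y)\bigr).
\end{equation}
Let $s=\min_{\|\vec x\|=1}\|\vec H\vec x\|$ and $\cond\vec H=1/s\in[1,+\infty]$.

\begin{theorem}\label{th:last}
There are constants $C_1,C_2>0$, which depend only on $\alpha$ and $L$, such that
\begin{equation}\label{eq:order}
C_1\leq\frac{K_t}{\min(\sqrt t,\cond\vec H)}\leq C_2
\end{equation}
for every $t\geq1$ and every $\vec H$ of unit norm.
Moreover, $K_t\leq1$ for all $t$ if and only if $\vec H^T\vec H=\vec I$ and $\alpha\leq\alpha^*$.
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:real}, $K_t$ is the supremum of $\|\vec H\vec z_t\|$ over admissible sequences with $\|\vec e\|=1$.

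\emph{Upper bound.}
Let $\theta=1-b\in(0,2)$ and $\vec v_k=\vec e-\vec H\vec z_k$.
We combine \eqref{eq:Fpos} and \eqref{eq:energy} with $2\|\vec v_k\|\leq2/\theta+\theta\|\vec v_k\|^2/2$ and $s^2\|\vec z_k\|^2\leq2\|\vec v_k\|^2+2$.
This gives
\[
\|\vec z_{k+1}\|^2\leq(1-\alpha\theta s^2/4)\|\vec z_k\|^2+\alpha(2/\theta+1).
\]
Hence, $\|\vec H\vec z_t\|^2\leq\alpha(2/\theta+1)\min(t,4/(\alpha\theta s^2))$.

\emph{Lower bound.}
Let $\vec e_1,\vec e_2$ be orthonormal eigenvectors of $\vec H^T\vec H$ for the eigenvalues $1$ and $s^2$.
Set $\vec e=\vec H\vec e_1$ and $M=\min(t-2,\lfloor1/(4s^2)\rfloor)$, with $M=t-2$ if $s=0$.
If $M<1$, then $\min(\sqrt t,1/s)\leq2$, and the choice $\vec g_k=\vec 0$ gives the sufficient bound $K_t\geq1-|a|$.

If $M\geq1$, then $M\geq\min(t,s^{-2})/8$.
Given $\gamma>0$, take
\[
\vec g_k=\begin{cases}\vec 0,&k<t-1-M,\\ \gamma(\vec e_1-\vec e_2/\sqrt M),&t-1-M\leq k\leq t-2.\end{cases}
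\]
Write $\vec z_k=\xi_k\vec e_1+\chi_k\vec e_2$.
The recursion \eqref{eq:adm} becomes
\begin{align*}
\xi_{k+1}&=a\xi_k+\alpha-\alpha\ip{\vec g_k}{\vec e_1},\\
\chi_{k+1}&=(1-\alpha s^2)\chi_k-\alpha\ip{\vec g_k}{\vec e_2}.
\end{align*}
For $1\leq k\leq t-1$, it follows that
\[
\xi_k\geq1-|a|-\frac{\alpha\gamma}{1-|a|},\qquad0\leq\chi_k\leq\alpha\gamma\sqrt M .
\]
Whenever $\vec g_k\neq\vec 0$, we thus have $\ip{\vec g_k}{\vec z_k}\geq\gamma(1-|a|)-O(\gamma^2)$ and $\|\vec g_k\|^2\leq2\gamma^2$.
Consequently, \eqref{eq:coco} holds for a value of $\gamma$ that depends only on $\alpha$ and $L$.
Since $\alpha s^2M\leq1/2$, we also have $\chi_{t-1}\geq\alpha\gamma\sqrt M/2$.
As $\vec g_{t-1}$ ranges over \eqref{eq:coco}, $\vec z_t$ fills a ball of radius $r\|\vec z_{t-1}\|$.
One point of this ball satisfies $\|\vec H\vec z_t\|\geq|\ip{\vec z_t}{\vec e_1}|\geq r\alpha\gamma\sqrt M/2$.
This proves \eqref{eq:order}.

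\emph{Last claim for $s<1$.}
If $s=0$, then $K_t\to+\infty$.
If $0<s<1$, set $\vec z=\vec e_1+\vec e_2$ and $\vec e=\vec H\vec z$.
As $\vec H^T\vec H\vec z$ is not parallel to $\vec z$, some $\vec g$ satisfies $\ip{\vec g}{\vec z}>0>\ip{\vec g}{\vec H^T\vec H\vec z}$.
After $\vec g$ is scaled down, $\|\vec g\|^2<L\ip{\vec g}{\vec z}$ and $\|\vec H(\vec z-\alpha\vec g)\|>\|\vec e\|$.
Take $\vec g_k=\vec 0$ for $k<t-1$, so that $\vec z_{t-1}\to\vec z$ as $t\to\infty$.
For large $t$, the choice $\vec g_{t-1}=\vec g$ is admissible and gives $K_t>1$.

\emph{Last claim for $s=1$.}
Here, $\vec H$ is an isometry and $\vec x_t$ depends only on $\vec H^T\vec y$, so we can assume that $\vec H=\vec I$.
Then, \eqref{eq:key} holds, and $\vec z_0=\vec 0$ forces $\vec u_1=a\vec e$.
If $\alpha\leq\alpha^*$, then $\vec u_1$ satisfies \eqref{eq:avg} with $\beta=\sqrt a$.
By \eqref{eq:step} and \eqref{eq:inv}, so does every later $\vec u_t$, and $K_t\leq1$.
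If $\alpha>1$, then $K_1=\alpha>1$.
If $\alpha^*<\alpha\leq1$, let $\vec e=\vec e_1$ and let $\vec g_1$ be a small positive multiple of $\vec e_1+\vec e_2$.
For $k\geq2$, take $\vec g_k=L\ip{\vec z_k}{\vec e_2}\vec e_2$.
Then, $\vec u_t=pa^{t-2}\vec e_1+q(-b)^{t-2}\vec e_2$ with constants $p$ and $q\neq0$.
Since $b^2>a\geq0$, we get $\|\vec z_t\|>1$ for large $t$.
\end{proof}

For every underdetermined problem, $K_t$ therefore grows like $\sqrt t$, however small the fixed stepsize is.
This is consistent with \eqref{eq:stab}, which controls the iterates only up to their optimization error.

\subsection{The Running Mean}
The estimate \eqref{eq:stab} can be recovered without extra gradient evaluations.
We prove this for the more general iteration
\begin{equation}\label{eq:fbs}
\vec x_{k+1}=\boldsymbol P\bigl(\vec x_k-\alpha(\vec H^T(\vec H\vec x_k-\vec y)+\nabla R(\vec x_k))\bigr),
\end{equation}
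where $\boldsymbol P$ is $\frac12$-averaged.
Examples are the identity, the projection onto nonnegative images, and $\frac12$-averaged PnP denoisers.

\begin{theorem}\label{th:mean}
Let $R\in\mathcal C_L$ and $0<\alpha\leq2/(1+L)$, and let $\vec x_0$ be independent of $\vec y$.
For the iterates \eqref{eq:fbs}, set $\bar{\vec x}_t=\frac1{t+1}\sum_{k=0}^t\vec x_k$.
Then, $\vec y\mapsto\vec H\bar{\vec x}_t(\vec y)$ is $\frac12$-averaged for every $t$.
In particular,
\begin{equation}\label{eq:mean}
\|\vec H\bar{\vec x}_t(\vec y')-\vec H\bar{\vec x}_t(\vec y)\|\leq\|\vec y'-\vec y\| .
\end{equation}
For any larger $\alpha$, \eqref{eq:mean} fails for $\boldsymbol P=\Id$, some $R\in\mathcal R_L$, and all large $t$.
\end{theorem}
\begin{proof}
Note that \eqref{eq:Fpos} and \eqref{eq:energy} remain valid for $\alpha=2/(1+L)$.
Let $\vec e=\vec y'-\vec y$.
For $0\leq k\leq t$, let $\vec z_k$ and $\vec g_k$ be the differences of the iterates and of the gradients of $R$, and let $\vec v_k=\vec e-\vec H\vec z_k$.
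We close the trajectory by \emph{defining} $\vec z_{t+1}=\vec 0=\vec z_0$, and we set
\[
\vec n_k=\vec z_k+\alpha(\vec H^T\vec v_k-\vec g_k)-\vec z_{k+1}.
\]
Then,
\[
\|\vec z_{k+1}\|^2+\|\vec n_k\|^2\leq\|\vec z_k+\alpha(\vec H^T\vec v_k-\vec g_k)\|^2 .
\]
For $k<t$, this is \eqref{eq:avg} for $\boldsymbol P$ with $\beta=\frac12$.
For $k=t$, it is an identity.
Now, we insert \eqref{eq:energy} and average over $k=0,\dots,t$, denoting means by bars.
The terms $\|\vec z_k\|^2$ cancel, and Jensen's inequality gives
\[
F(\bar{\vec v},\bar{\vec g})+\|\bar{\vec n}\|^2\leq2\alpha\ip{\bar{\vec v}}{\vec e}.
\]
Because the trajectory is closed, $\bar{\vec n}=\alpha(\vec H^T\bar{\vec v}-\bar{\vec g})$.
The left-hand side thus equals $2\alpha(\|\bar{\vec v}\|^2+\|\bar{\vec g}\|^2/L)$, so that $\|\bar{\vec v}\|^2\leq\ip{\vec e}{\bar{\vec v}}$.
As $\bar{\vec v}=\vec e-\vec H\bar{\vec z}$, this is \eqref{eq:avg} with $\beta=\frac12$.

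If $\alpha>2/(1+L)$, take $R=L\|\cdot\|^2/2$ and $\vec e=\vec H\vec e_1$, with $\vec e_1$ as in the previous proof.
Then, $\vec z_k=(1-(-b)^k)\vec e_1/(1+L)$ with $b>1$, and $\|\vec H\bar{\vec z}\|\to+\infty$ as $t\to\infty$.
\end{proof}

\begin{remark}
Whenever the iterates converge, their mean has the same limit, although it may approach it more slowly.
The proof also allows $R$ and $\boldsymbol P$ to change from one step to the next, as long as they do not depend on $\vec y$.
\end{remark}

\section{Connections to Earlier Work}
Table~\ref{tab:sum} summarizes the worst-case guarantees.
Here, we discuss the closest results and the ideas that we borrow from them.

\begin{table}[t]
\centering
\caption{When a guarantee holds for all $t$ and all $R\in\mathcal R_L$.\label{tab:sum}}
\begin{tabular}{ll}
\toprule
Guarantee & Exact condition\\
\midrule
$\D_t$ is averaged & $\alpha\leq\alpha^*$\\
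\eqref{eq:stab} holds for $\vec x_t$ ($\vec x_0=\vec 0$) & $\alpha\leq\alpha^*$ and $\vec H^T\vec H=\vec I$\\
\eqref{eq:stab} holds for $\bar{\vec x}_t$ ($\vec x_0=\vec 0$) & $\alpha\leq2/(1+L)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contractivity of Runge--Kutta Methods}
In the denoising mode, $\vec x_k=\vec y-\alpha\sum_{j<k}a^{k-1-j}\nabla R(\vec x_j)$.
Thus, $\D_t$ is one step of an explicit $t$-stage Runge--Kutta-type scheme for the gradient flow of $R$.
Dahlquist and Jeltsch \cite{DJ79} derived a matrix condition for the contractivity of such schemes from a weighted sum of the inequalities \eqref{eq:coco}; see also \cite[Theorem 2.1]{SZ20}.
The sufficiency part of Theorem~\ref{th:rho} is a recursive form of their argument.

Necessity requires a single convex potential.
Sanz-Serna and Zygalakis \cite{SZ20} constructed one for a particular two-stage scheme.
As they do, and as is common in worst-case analysis \cite{LRP16,THG17}, we first relax the problem to inequalities and then interpolate.
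Proposition~\ref{pr:real} does this at every depth and within the ridge class.
The complex multipliers in Proposition~\ref{pr:size} follow the planar viewpoint of scaled relative graphs \cite{RHY22}.

\subsection{Sensitivity of Truncated Algorithms}
Attia and Koren \cite{AK21} proved that Nesterov's method is exponentially sensitive to its initialization.
They prescribe the curvature of a one-dimensional function along a trajectory, and Proposition~\ref{pr:real} uses the same idea.
The additional difficulty here is that ridges in different directions overlap.
Transient growth in the derivatives of unrolled iterations is also known \cite{SBGP22,MKO26}.
Those works study the convergence of Jacobians, rather than the guarantees in Table~\ref{tab:sum}.

For $\frac12$-averaged denoisers, \eqref{eq:stab} was proved for the fixed points of PnP in \cite{DGBPNU24}.
Theorem~\ref{th:mean} gives a finite-step version of this result and of \cite[Proposition III.2]{GNBDU23}.
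Its pattern, a telescoping sum followed by Jensen's inequality, comes from ergodic convergence proofs such as \cite{CP16}.

\section{Conclusion}
We have determined the stepsizes and depths for which the multistep denoiser of \cite{GNBDU23} is guaranteed to be nonexpansive, together with its optimal averagedness constant.
For a forward matrix that is not an isometry, no constant stepsize lets all iterates inherit the stability of the minimizer in the worst case.
Their running mean inherits it for every convergent stepsize, provided that the initialization does not depend on the data.

These lower bounds do not say that a particular trained network is unstable.
For convolutional models and for the computable bound \eqref{eq:cert}, we have shown that the critical stepsize of the denoiser is sharp.
The sharpness of the constants at a fixed depth, and that of Proposition~\ref{pr:size} and Theorem~\ref{th:last}, is proved only for general ridges and the true Lipschitz constant.
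Methods with momentum, including the FISTA solver used in \cite{GNBDU23}, are not covered.

\begin{thebibliography}{99}
\bibitem{RB09} S.~Roth and M.~J. Black, ``Fields of experts,'' \emph{Int. J. Comput. Vis.}, vol.~82, 2009.
\bibitem{GNBDU23} A.~Goujon, S.~Neumayer, P.~Bohra, S.~Ducotterd, and M.~Unser, ``A neural-network-based convex regularizer for inverse problems,'' \emph{IEEE Trans. Comput. Imag.}, vol.~9, 2023, arXiv:2211.12461.
\bibitem{H25} J.~Hertrich \emph{et al.}, ``Learning regularization functionals for inverse problems: A comparative study,'' arXiv:2510.01755, 2025.
\bibitem{VBW13} S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013.
\bibitem{NC22} P.~Nair and K.~N. Chaudhury, ``On the construction of averaged deep denoisers for image regularization,'' arXiv preprint, 2022.
\bibitem{SN26} S.~Shukla and P.~Nair, ``Provably contractive and high-quality denoisers for convergent restoration,'' arXiv:2603.26168, 2026.
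\bibitem{SMC26} A.~Sinha, T.~Mukherjee, and K.~N. Chaudhury, ``Stabilizing deep reconstruction operators with contractive anchoring,'' arXiv:2607.23341, 2026.
\bibitem{BC17} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.
\bibitem{DJ79} G.~Dahlquist and R.~Jeltsch, ``Generalized disks of contractivity for explicit and implicit Runge--Kutta methods,'' technical report, Royal Institute of Technology, Stockholm, 1979.
\bibitem{SZ20} J.~M. Sanz-Serna and K.~C. Zygalakis, ``Contractivity of Runge--Kutta methods for convex gradient systems,'' \emph{SIAM J. Numer. Anal.}, vol.~58, 2020, arXiv:1909.09971.
\bibitem{LRP16} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, 2016.
\bibitem{THG17} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol.~161, 2017.
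\bibitem{RHY22} E.~K. Ryu, R.~Hannah, and W.~Yin, ``Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry,'' \emph{Math. Program.}, vol.~194, 2022.
\bibitem{AK21} A.~Attia and T.~Koren, ``Algorithmic instabilities of accelerated gradient descent,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2102.02167.
\bibitem{SBGP22} D.~Scieur, Q.~Bertrand, G.~Gidel, and F.~Pedregosa, ``The curse of unrolling: Rate of differentiating through optimization,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{MKO26} S.~Mehmood, F.~Knoll, and P.~Ochs, ``Understanding the curse of unrolling,'' arXiv:2602.19733, 2026.
\bibitem{DGBPNU24} S.~Ducotterd, A.~Goujon, P.~Bohra, D.~Perdios, S.~Neumayer, and M.~Unser, ``Improving Lipschitz-constrained neural networks by learning activation functions,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.
\bibitem{CP16} A.~Chambolle and T.~Pock, ``On the ergodic convergence rates of a first-order primal-dual algorithm,'' \emph{Math. Program.}, vol.~159, 2016.
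\end{thebibliography}
\end{document}
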